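\documentclass[11pt]{amsart}
\usepackage{geometry,amsmath,amssymb,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A\arabic{assumption}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\param}{\boldsymbol{\theta}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\hH}{\hat{\mathbf{H}}}
\newcommand{\hB}{\hat{\mathbf{B}}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title[Underestimated curvature does not cause drift]{Regularized Newton with underestimated curvature does not drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

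\begin{document}

\begin{abstract}
The Regularized Overestimated Newton method (RON) of Duan and Lyu may use an unrelated preconditioner at every step, and its global rate depends on the diameter of the initial sublevel set. We ask how far its iterates actually travel. Suppose that each preconditioner is a positive semi-definite underestimate of the Hessian plus a multiple of the identity, as it is for randomly pivoted Cholesky. We prove that each iterate is then, up to an absolute constant factor, as close to the starting point as any point with an equal or smaller objective value. This holds for every convex objective with Lipschitz Hessian, in every dimension, and for adversarial underestimates of any accuracy. Consequently, the two-phase rate of RON holds with the initial distance in place of the diameter. For bounded shifts, the iterates converge whenever a minimizer exists. Our condition is the case $c=1$ of a hypothesis of Duan and Lyu, and both dimension-free bounds fail for every $c<1$. The proof compares the trajectory with its past and future averages on many time scales.
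\end{abstract}

\maketitle

\section{Introduction}

Let $f:\R^d\to\R$ be convex with $L_H$-Lipschitz Hessian, and consider the problem
\[
\min_{\param\in\R^d} f(\param).
\]
In high dimensions, Newton-type methods for this problem work with cheap surrogates for the Hessian. Duan and Lyu \cite{DL} introduced a general scheme of this kind, \textit{Regularized Overestimated Newton} (RON):
\begin{equation}\label{eq:RON}
\param_{n+1}=\param_n-(\hB_n+\lambda_n\I)^{-1}\nabla f(\param_n),\qquad \hB_n\succeq\nabla^2f(\param_n),\quad \lambda_n=\sqrt{L_H\|\nabla f(\param_n)\|}.
\end{equation}
Write $\eps_n=\|\hB_n-\nabla^2f(\param_n)\|$. They assume that, for some $c>0$,
\begin{equation}\label{eq:c}
\lambda_{\min}(\hB_n)\ge c\,\eps_n\quad\text{for all }n,
\end{equation}
and obtain a rate $O(n^{-2})$ followed by a rate $O(n^{-1})$ \cite[Thm.~3.2]{DL}. The value of $c$ affects only the constants. These constants also contain $D^3$ and $D^2$, where $D$ is the diameter of $\{f\le f(\param_0)\}$.

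The diameter can be a poor substitute for the distance $R$ from $\param_0$ to a solution. For least squares with Hessian condition number $\kappa$, it can equal $2\sqrt{\kappa}R$. For logistic regression on separable data it is infinite. Gradient descent does not depend on $D$, because it never moves away from a minimizer. A step of RON, however, can be almost orthogonal to the gradient, and the metric in which it is a gradient step is discarded immediately afterwards. This leads to the following question.

\begin{center}
\textit{Can the errors in the Hessian carry RON across the sublevel set,\\ or do the iterates stay within distance $O(R)$ of the start?}
\end{center}

The answer depends on the constant in \eqref{eq:c}. For $c=1$ the iterates stay close, however large the errors are. For every $c<1$ they need not.

\subsection{Contribution}

The upper bounds below hold on every run, so they apply to both randomized and adversarial Hessian estimates.

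\begin{itemize}
\item (\textit{No drift}) If $c=1$, then $\|\param_n-\param_0\|\le C\operatorname{dist}(\param_0,\{f\le f(\param_n)\})$ for an absolute constant $C$. A similar bound covers subsampled Hessians. (Thm.~\ref{thm:main})

\item (\textit{Global rate}) If $c=1$, the two-phase rate holds with $R$ in place of $D$. It requires no Lipschitz gradient, no bounded sublevel set, and no minimizer. (Cor.~\ref{cor:rate})

\item (\textit{Convergence of the iterates}) For bounded shifts, the iterates converge to a minimizer whenever one exists. No growth condition is needed. (Cor.~\ref{cor:conv})

\item (\textit{Threshold}) For each $c<1$, the distance bound and the rate fail by unbounded factors, already for quadratics. (Prop.~\ref{prop:sharp})
\end{itemize}

\subsection{Related works}
${}$

\noindent\textbf{Regularized Newton with inexact Hessians.}
The convex analyses of cubic Newton \cite{NP} and of globally regularized Newton (GRN) \cite{Mis} assume a bounded sublevel set. So do their extensions to inexact Hessians and inexact steps \cite{SJD,DL,ZFCG}. The closest results to ours are those of Duan and Lyu and of Semenov, Jaggi and Doikov \cite{SJD}; see Table~\ref{tab}. Accelerated and extragradient methods have faster rates in terms of $R$ \cite{Nes,MS,Doi}, and some tolerate inexact Hessians \cite{GLZ}. They achieve this by changing the iteration. We analyze \eqref{eq:RON} as it stands.

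\noindent\textbf{Variable metrics.}
The standard tool for bounding iterates under changing metrics is variable metric quasi-Fej\'er monotonicity \cite{CV}. It is used with metrics that satisfy $\mathbf Q_{n+1}\preceq(1+\psi_n)\mathbf Q_n$ and $\sum\psi_n<\infty$. Cristofari \cite{Cri} applies it to regularized models with suitably chosen matrices. Independently sampled low-rank approximations need not satisfy such a relation. Convexity alone does not guarantee convergence of Newton-type dynamics, as the examples of Bolte and Pauwels show \cite{BP}.

\noindent\textbf{Techniques.}
Summing convexity inequalities over pairs of times and reading the result in frequency is the idea behind Zames--Falb multipliers \cite{ZF,LRP}. We keep the slack in these inequalities and use it to bound the curvature along the trajectory. Our Lyapunov function is the usual one for gradient flow. The two corollaries use Mishchenko's counting argument \cite{Mis} and Opial's convergence argument \cite{Opi}. The counterexample builds on the long gradient paths of quadratics with separated eigenvalues \cite{GBR}.

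\begin{table}[h]
\caption{Bounds on the optimality gap for unaccelerated gradient-regularized Newton methods. Constants and geometrically decaying terms are omitted.}\label{tab}
\centering\small
\begin{tabular}{|c|c|c|}
\hline
\textit{Analysis}&\textit{Hessian model}&\textit{Convex global rate}\\ \hline
GRN \cite{Mis}&exact&$L_HD^3n^{-2}$\\ \hline
Semenov et al.\ \cite{SJD}&error at most $\eps$&$L_HD^3n^{-2}+\eps D^2n^{-1}$\\ \hline
RON \cite{DL}&overestimate, $c>0$&$n^{-2}$, then $n^{-1}$, with constants depending on $D$\\ \hline
Cor.~\ref{cor:rate}&overestimate, $c=1$&$L_HR^3n^{-2}+\eps R^2n^{-1}$\\ \hline
\end{tabular}
\end{table}

\subsection{Notation}
The symbol $\|\cdot\|$ stands for the Euclidean norm of a vector or the spectral norm of a matrix, and $\preceq$ is the Loewner order. Constants $C,C_0,C_1,\dots$ depend only on the number $M$ in \eqref{eq:one}, and $C$ may change from line to line. RON stops if it meets a zero gradient.

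\subsection{Organization}
Section~\ref{sec:model} describes the Hessian estimates, and Section~\ref{sec:main} states the results. Section~\ref{sec:step} collects bounds for a single step. Section~\ref{sec:avg} contains the multiscale argument, from which Section~\ref{sec:global} derives the theorem and its corollaries. The counterexample is in Section~\ref{sec:sharp}.

\section{RON with one-sided Hessian estimation}\label{sec:model}

Fix $M\ge1$. We consider overestimates of the form
\begin{equation}\label{eq:one}
\hB_n=\hH_n+\rho_n\I\succeq\nabla^2f(\param_n),\qquad \mathbf O\preceq\hH_n\preceq M\,\nabla^2f(\param_n),\qquad\rho_n\ge0.
\end{equation}
The main case is $M=1$, in which $\hH_n$ underestimates the Hessian. It contains the practical method of \cite{DL}, where $\hH_n$ comes from randomly pivoted Cholesky (RPC) \cite{CETW} and $\rho_n=\operatorname{tr}(\nabla^2f(\param_n)-\hH_n)$. It also contains all other Nystr\"om approximations, truncated eigendecompositions \cite{DSJ}, and the exact Hessian. If $f$ is an average of $N$ convex functions and $\hH_n$ averages the Hessians of $m$ distinct ones, then we may take $M=N/m$.

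\begin{lemma}\label{lem:c1}
Overestimates $\hB_n$ satisfy \eqref{eq:c} with $c=1$ if and only if they have the form \eqref{eq:one} with $M=1$. In that case one can take $\rho_n=\eps_n$.
\end{lemma}
\begin{proof}
If \eqref{eq:one} holds with $M=1$, then $\eps_n\le\rho_n\le\lambda_{\min}(\hB_n)$, as noted in \cite[Lem.~3.1]{DL}. Conversely, if $c=1$, then $\mathbf O\preceq\hB_n-\eps_n\I\preceq\nabla^2f(\param_n)$.
\end{proof}

\section{Main results}\label{sec:main}

We work under two assumptions.

\begin{assumption}[Smooth objective]\label{A1}
The function $f$ is convex and twice differentiable, and $\nabla^2f$ is $L_H$-Lipschitz on $\R^d$ for some $L_H>0$.
\end{assumption}

\begin{assumption}[One-sided estimates]\label{A2}
The sequence $(\param_n)$ follows \eqref{eq:RON} with overestimates of the form \eqref{eq:one}.
\end{assumption}

As in \cite{Mis}, the Lipschitz condition is imposed on the whole space, whereas \cite{DL} states it on the sublevel set. Define the step sizes and the elapsed time by
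\[
h_n=(\rho_n+\lambda_n)^{-1},\qquad t_n=h_0+\dots+h_{n-1}.
\]
For $z$ with $f(z)\le f(\param_0)$, put
\[
R_z=\begin{cases}\|\param_0-z\|&\text{if }M=1,\\ \|\param_0-z\|+\big((f(\param_0)-f(z))/L_H\big)^{1/3}&\text{if }M>1.\end{cases}
\]

\begin{theorem}[No drift]\label{thm:main}
Suppose \ref{A1} and \ref{A2} hold. For every $n\ge1$ and every $z$ with $f(z)\le f(\param_n)$,
\[
\|\param_n-z\|^2+t_n\big(f(\param_n)-f(z)\big)\le C R_z^2,
\]
where $C$ depends only on $M$. In particular, if $M=1$, then for an absolute constant $C$,
\[
\|\param_n-\param_0\|\le C\operatorname{dist}\big(\param_0,\{f\le f(\param_n)\}\big).
\]
\end{theorem}

For $M=1$ this is, up to the constant, the classical inequality for gradient flow at time $t_n$. Converting time into iterations gives the two-phase rate.

\begin{corollary}[Global rate from the initial distance]\label{cor:rate}
Suppose \ref{A1} and \ref{A2} hold with $M=1$. Let $z\in\R^d$ be arbitrary, $R=\|\param_0-z\|$, and $\bar\eps_n=\frac1n\sum_{i<n}\eps_i$. Then, for all $n\ge1$,
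\[
f(\param_n)-f(z)\le C\left(\frac{L_HR^3}{n^2}+\frac{\bar\eps_nR^2}{n}+2^{-n}R\,\|\nabla f(\param_0)\|\right).
\]
\end{corollary}

The right side is affine in the errors, so for randomized estimates one can take expectations directly. The freedom in $z$ matters when there is no minimizer. For example, consider the mean logistic loss on unit vectors separated with margin $\nu$, with $\param_0=0$ and $L_H=1$. Taking $z$ of length $2\nu^{-1}\log n$ in the separating direction gives
\[
f(\param_n)\le C\big(\nu^{-3}n^{-2}\log^3n+\bar\eps_n\nu^{-2}n^{-1}\log^2n\big)\qquad(n\ge2).
\]

\begin{corollary}[Convergence of the iterates]\label{cor:conv}
Suppose \ref{A1} and \ref{A2} hold, $f$ has a minimizer, and $\liminf_n\rho_n<\infty$. Then $(\param_n)$ converges to a minimizer, and $f(\param_n)-\min f=o(1/t_n)$.
\end{corollary}

For RPC the condition on the shifts is automatic, since $\rho_n\le\operatorname{tr}\nabla^2f(\param_n)$ and the iterates are bounded. Finally, the value $c=1$ cannot be lowered.

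\begin{proposition}[Failure for $c<1$]\label{prop:sharp}
Let $c\in(0,1)$, $\eps>0$, $L_H>0$ and $m\ge1$. There are a strongly convex quadratic on $\R^{m+1}$ with $\min f=f(0)=0$, a run of RON with $\|\param_0\|=1$ and $c\eps\I\preceq\hB_i-\nabla^2f\preceq\eps\I$ for all $i$, and an index $n$ such that
\[
\|\param_n\|\ge\frac{(1-c)\sqrt m}{30},\qquad f(\param_n)\ge\frac{(1-c)^2m}{1800}\cdot\frac{\eps}{n}.
\]
The index $n$ can be taken arbitrarily large while $\|\nabla f(\param_0)\|$ stays fixed.
\end{proposition}

\begin{remark}
The constant produced by our proof of Theorem~\ref{thm:main} is very large. The content of the theorem is its independence of $d$, $f$, $\param_0$ and the estimates. Lemma~\ref{lem:lyap} gives a small constant when all shifts are large.
\end{remark}

\begin{remark}
For $M>1$, the initial distance alone cannot serve as $R_z$. Let $f(\param)=\frac12\ip{\bH\param,\param}$ with $\bH=\operatorname{diag}(1,\mu)$, and let $\param_0=(1,0)$. Take $\rho_0=0$ and $\hH_0=\bH^{1/2}(\I+(M-1)uu^\top)\bH^{1/2}$, where $u=(1,1)/\sqrt2$. As $L_H\to0$, the first iterate tends to $\frac{M-1}{2M}(1,\mu^{-1/2})$, which is unbounded as $\mu\to0$.
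\end{remark}

\section{Estimates for a single step}\label{sec:step}

Assume \ref{A1} and \ref{A2} throughout Sections~\ref{sec:step}--\ref{sec:global}. Fix a step $n$ and drop its index. Write $g=\nabla f(\param_n)$, $\bH=\nabla^2f(\param_n)$, and
\[
v=\frac{\param_{n+1}-\param_n}{h},\qquad b=h\hH v,\qquad\chi=\ip{b,v}\ge0,\qquad\delta=\|v\|^2+\chi.
\]
Then \eqref{eq:RON} reads
\begin{equation}\label{eq:vb}
v=-g-b,\qquad\text{so that}\qquad\delta=-\ip{g,v}.
\end{equation}
Thus $v$ is the velocity, and the \textit{curvature term} $b$ is its deviation from the negative gradient. The number $\delta$ measures the rate of decrease of $f$, and $\chi$ is the part of $\delta$ due to curvature. By the Cauchy--Schwarz inequality for $\hH$,
\begin{equation}\label{eq:CS}
\ip{b,y}\le\sqrt{Mh\chi}\,\sqrt{\ip{\bH y,y}}\qquad\text{for all }y.
\end{equation}
The function $\Phi(y)=f(\param_n+y)-f(\param_n)-\ip{g,y}$ is convex and nonnegative, and $\Phi(0)=0$. Taylor's theorem gives
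\begin{equation}\label{eq:taylor}
\big|\Phi(y)-\tfrac12\ip{\bH y,y}\big|\le\tfrac{L_H}6\|y\|^3,\qquad\|\nabla\Phi(y)-\bH y\|\le\tfrac{L_H}2\|y\|^2.
\end{equation}

\begin{lemma}[Stability and descent]\label{lem:basic}
The following hold.
\begin{enumerate}
\item[(i)] $\|v\|^2\le\delta\le\|g\|^2\le(L_Hh^2)^{-2}$.
\item[(ii)] If $\|w\|\le3\|g\|$, then $\Phi(hw)\le\frac h2\big(h\ip{\hH w,w}+\|w\|^2\big)$.
\item[(iii)] $f(\param_n)-f(\param_{n+1})=h\delta-\Phi(hv)\in[h\delta/2,\,h\delta]$.
\item[(iv)] If $M=1$, then $\|\nabla f(\param_{n+1})\|\le\frac32\|v\|$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) follows from $\|g\|^2=\|v\|^2+2\chi+\|b\|^2$ and $L_Hh^2\|g\|=(h\lambda)^2\le1$. For (ii), use \eqref{eq:taylor}, the inequality $\bH\preceq\hH+\rho\I$, and
\[
\tfrac{L_H}6h^3\|w\|^3\le\tfrac12h^3\lambda^2\|w\|^2\le\tfrac12h^2\lambda\|w\|^2.
\]
Taking $w=v$ gives $\Phi(hv)\le h\delta/2$, hence (iii). If $M=1$, then $\mathbf O\preceq h(\bH-\hH)\preceq\I$, so $g+h\bH v=-(\I-h(\bH-\hH))v$ has norm at most $\|v\|$. This vector differs from $\nabla f(\param_{n+1})$ by at most $\frac{L_H}2h^2\|v\|^2\le\frac12\|v\|$, which proves (iv).
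\end{proof}

The next lemma says that, up to a small remainder, $b$ is a multiple of a gradient of $\Phi$ at a nearby point. Convexity then controls its inner product with every vector.

\begin{lemma}[Absorbing the curvature term]\label{lem:absorb}
For each $\eta\ge\frac12$ there is a vector $\be_\eta$ with $\|\be_\eta\|\le M\eta^{-1/3}\sqrt\chi$ such that, for all $u\in\R^d$, $\tau>0$ and $r\in[0,h]$,
\[
\ip{b-\be_\eta,u}\le\eta\,\frac{\Phi(rv+\tau u)}\tau+C\,\frac{h\delta}\tau.
\]
\end{lemma}
\begin{proof}
Let $\kappa=\eta^{-2/3}/h$ and $p=\eta^{-1}(\bH+\kappa\I)^{-1}b$. By \eqref{eq:CS},
\[
\ip{\bH p,p}+\kappa\|p\|^2=\eta^{-1}\ip{b,p}\le\eta^{-1}\sqrt{Mh\chi}\sqrt{\ip{\bH p,p}}.
\]
Therefore $\ip{\bH p,p}\le Mh\chi/\eta^2$ and $\kappa\|p\|^2\le Mh\chi/(4\eta^2)$. The latter says that $\|p\|\le\frac12h\eta^{-2/3}\sqrt{M\chi}$. Set $\be_\eta=b-\eta\nabla\Phi(p)$. Lemma~\ref{lem:basic}(i) gives $L_Hh^2\sqrt\chi\le1$, so \eqref{eq:taylor} yields
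\begin{align*}
\|\be_\eta\|&\le\eta\kappa\|p\|+\tfrac12\eta L_H\|p\|^2\le\big(\tfrac12\sqrt M+\tfrac18M\big)\eta^{-1/3}\sqrt\chi,\\
\eta\ip{\nabla\Phi(p),p}&\le\eta\ip{\bH p,p}+\tfrac12\eta L_H\|p\|^3\le2M^2h\chi/\eta.
\end{align*}
Since $\Phi$ is convex and nonnegative, every $y$ satisfies
\[
\ip{b-\be_\eta,y}=\eta\ip{\nabla\Phi(p),y}\le\eta\Phi(y)+\eta\ip{\nabla\Phi(p),p}\le\eta\Phi(y)+4M^2h\delta.
\]
Take $y=rv+\tau u$, and note that $\ip{b-\be_\eta,rv}\ge-h\|\be_\eta\|\|v\|\ge-2Mh\delta$.
\end{proof}

We next bound $\chi$ in terms of a reference velocity $u$. Later, $u$ will be an average of future velocities, and the quantity $Q$ below will have a nonpositive integral up to a small error.

\begin{lemma}[Comparison with a reference velocity]\label{lem:ref}
Let $u\in\R^d$, $\tau>0$, $r\in[0,h]$ and $\alpha\in(0,1]$. Put
\[
w=v-u,\qquad\gamma=\frac{\Phi(rv+\tau u)}\tau,\qquad Q=\|w\|^2+\ip{b,w}-\frac{\Phi(hv)}h.
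\]
Then $\chi\le4Q+C(\gamma/\alpha+\alpha\delta+h\delta/\tau)$.
\end{lemma}
\begin{proof}
Write $\vartheta=h/\tau$, and note that $\ip{b,w}=\chi-\ip{b,u}$.

\textbf{Case I: $\|w\|\ge\|v\|$ or $\vartheta\ge1/10$.} Lemma~\ref{lem:absorb} with $\eta=(4M)^3$ gives
\[
\ip{b,u}\le\tfrac14\sqrt\chi\,(\|v\|+\|w\|)+C(\gamma+\vartheta\delta)\le\tfrac14\chi+\tfrac18\|v\|^2+\tfrac18\|w\|^2+C(\gamma+\vartheta\delta).
\]
Since $\Phi(hv)/h\le\frac12(\chi+\|v\|^2)$, we get
\[
Q\ge\tfrac14\chi+\tfrac78\|w\|^2-\tfrac58\|v\|^2-C(\gamma+\vartheta\delta).
\]
This suffices, because either $\|v\|^2\le\|w\|^2$ or $\|v\|^2\le10\vartheta\delta$.

\textbf{Case II: $\|w\|<\|v\|$ and $\vartheta<1/10$.} Define
\[
\tilde u=u+rv/\tau,\qquad\tilde w=\frac{v-\tilde u}{1-\vartheta},\qquad q=h\ip{\hH\tilde u,\tilde u}.
\]
Then $\|\tilde u\|\le2.1\|v\|$, $\|\tilde w\|\le3\|g\|$, and $\|v-\tilde u\|^2\le\|w\|^2+3\vartheta\delta$. We have the convex combination $hv=\vartheta(\tau\tilde u)+(1-\vartheta)h\tilde w$. Convexity of $\Phi$ and Lemma~\ref{lem:basic}(ii) give
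\[
\frac{\Phi(hv)}h\le\gamma+\frac{h\ip{\hH(v-\tilde u),v-\tilde u}+\|v-\tilde u\|^2}{2(1-\vartheta)}\le\gamma+\tfrac59\Big((\sqrt\chi+\sqrt q)^2+\|w\|^2+3\vartheta\delta\Big).
\]
Also $\ip{b,u}\le\ip{b,\tilde u}\le\sqrt{\chi q}$. By Young's inequality,
\[
Q\ge\chi-\sqrt{\chi q}-\tfrac59(\sqrt\chi+\sqrt q)^2-\gamma-2\vartheta\delta\ge\tfrac14\chi-Cq-\gamma-2\vartheta\delta.
\]
It remains to bound $q$. Since $\alpha h\le\tau$, convexity, \eqref{eq:taylor} and $L_Hh^2\|v\|\le1$ give
\[
\gamma=\frac{\Phi(\tau\tilde u)}\tau\ge\frac{\Phi(\alpha h\tilde u)}{\alpha h}\ge\frac{\alpha q}{2M}-2\alpha^2\|v\|^2.
\]
Thus $q\le C(\gamma/\alpha+\alpha\delta)$.
\end{proof}

The last lemma of this section will handle the beginning of the run.

\begin{lemma}[One-step Lyapunov bound]\label{lem:lyap}
Suppose $M=1$ and $f(z)\le f(\param_N)$, and let $R=\|\param_0-z\|$. If $L_HR\sum_{n<N}h_n^3/t_{n+1}^2\le1$, then
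\[
\tfrac12\|\param_N-z\|^2+t_N\big(f(\param_N)-f(z)\big)\le2R^2.
\]
\end{lemma}
\begin{proof}
Put $A_n=f(\param_n)-f(z)\ge0$ and $V_n=\frac12\|\param_n-z\|^2+t_nA_n$ for $n\le N$. At step $n$, let $y=z-\param_n$ and $\alpha=h/t_{n+1}\le1$. Then
\[
\Phi(y)\ge\frac{\Phi(\alpha y)}\alpha\ge\frac\alpha2\ip{\bH y,y}-\frac{L_H}6\alpha^2\|y\|^3,\qquad\ip{b,y}\le\frac{h\chi}{2\alpha}+\frac\alpha2\ip{\bH y,y}.
\]
By \eqref{eq:vb}, $-\ip{v,y}=-A_n-\Phi(y)+\ip{b,y}$. Together with Lemma~\ref{lem:basic}(iii), this gives
\[
V_{n+1}-V_n=-h\ip{v,y}+\tfrac12h^2\|v\|^2+hA_n-t_{n+1}(A_n-A_{n+1})\le\frac{L_Hh^3}{6t_{n+1}^2}\|y\|^3.
\]
By induction, $\|\param_n-z\|\le2R$ and $V_n\le(\frac12+\frac86)R^2$ for all $n\le N$.
\end{proof}

The hypothesis holds if $t_N\le1/(L_HR)$. It also holds for all $N$ if every $\rho_n\ge2L_HR$, since the sum is at most $\int_0^\infty\min\{1,\bar h^2/t^2\}\,dt=2\bar h$, where $\bar h=\sup h_n$. However, the rate $n^{-2}$ corresponds to $h_n\asymp n$, and then the sum diverges. To go further we need an argument that involves many steps at once.

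\section{The curvature term is small on average}\label{sec:avg}

We pass to continuous time. For $t\in[t_n,t_{n+1})$, let $g,v,b,\chi,\delta,h,\Phi,\be_\eta$ take their values at step $n$, and put $r(t)=t-t_n$. Let $x(t)$ and $\phi(t)$ be the piecewise linear interpolations of $\param_n$ and $f(\param_n)$ at the times $t_n$. By convexity and Lemma~\ref{lem:basic}(iii),
\begin{equation}\label{eq:cont}
\dot x=v,\qquad f(x(t))\le\phi(t),\qquad-\dot\phi=\delta-\Phi(hv)/h\in[\delta/2,\delta].
\end{equation}
All time intervals below are contained in some $[0,t_N]$. The trivial bound $\chi\le\delta$ can be improved after integration.

\begin{proposition}[Multiscale bound]\label{prop:multi}
Let $I$ be a time interval with left endpoint $a$. Let $K\ge2$, $\tau_0>0$, $\tau_1=e^{2K}\tau_0$, and
\[
\cR=\int_I\Big(e^{-(t-a)/\tau_1}+\frac h{\tau_0}\Big)\delta\,dt.
\]
Then
\[
\int_I\chi\,dt\le CK^{-5/4}\int_I\delta\,dt+CK^2\cR.
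\]
\end{proposition}

In the application $K$ is proportional to $\log t$. The exponent exceeds $1$, which makes the bound summable over dyadic time intervals.

\begin{proof}
Write $X=\int_I\chi$. We may assume $X>K^2\cR$. Outside $I$, redefine $x$ and $\phi$ to be constant on each side and continuous on $\R$. Then $v$ and $\dot\phi$ vanish outside $I$, and $f(x)\le\phi$ everywhere.

\textbf{Step 1: Comparison with past and future averages.} For $\tau\in[\tau_0,\tau_1]$ define
\[
P_\tau^\pm\psi(t)=\int_0^\infty\psi(t\pm\tau s)e^{-s}\,ds,\qquad u_\tau^\pm=P_\tau^\pm v.
\]
Integration by parts gives $P_\tau^\pm x=x\pm\tau u_\tau^\pm$ and $P_\tau^\pm\phi=\phi\pm\tau P_\tau^\pm\dot\phi$. On $I$, define the slacks
\[
\gamma_\tau^\pm=\frac{\Phi(rv\pm\tau u_\tau^\pm)}\tau\ge0,\qquad\Gamma(\tau)=\int_I(\gamma_\tau^++\gamma_\tau^-).
\]
The function $\Gamma$ is continuous. For $t\in I\cap[t_n,t_{n+1})$, Jensen's inequality gives
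\[
f(\param_n+rv\pm\tau u_\tau^\pm)=f(P_\tau^\pm x)\le P_\tau^\pm\phi\le f(\param_n)\pm\tau P_\tau^\pm\dot\phi.
\]
Expanding the left side by the definition of $\Phi$, we obtain
\[
\pm\ip{g,u_\tau^\pm}+\gamma_\tau^\pm\le\pm P_\tau^\pm\dot\phi+h\delta/\tau.
\]
Let $\Delta=\int_I|\dot\phi|$. By Fubini's theorem,
\[
\int_IP_\tau^+\dot\phi=-\Delta+\int_Ie^{-(t-a)/\tau}|\dot\phi|,\qquad-\int_IP_\tau^-\dot\phi\le\Delta.
\]
Hence
\begin{equation}\label{eq:FB}
\int_I\big(\pm\ip{g,u_\tau^\pm}+\gamma_\tau^\pm\big)\le\mp\Delta+\cR.
\end{equation}
For $\tau,\tau'\in[\tau_0,\tau_1]$, put $\zeta_{\tau,\tau'}=u_\tau^--u_{\tau'}^+$. Add \eqref{eq:FB} with the lower sign at $\tau$ to \eqref{eq:FB} with the upper sign at $\tau'$, so that $\Delta$ cancels. Substitute $g=-v-b$, and apply Lemma~\ref{lem:absorb} to $-u_\tau^-$ and to $u_{\tau'}^+$. For every $\eta\ge\frac12$ this yields
\begin{equation}\label{eq:master}
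\int_I\ip{v,\zeta_{\tau,\tau'}}+(1-\eta)\int_I(\gamma_\tau^-+\gamma_{\tau'}^+)\le-\int_I\ip{\be_\eta,\zeta_{\tau,\tau'}}+C\cR.
\end{equation}
Recall that $\|\be_\eta\|_{L^2(I)}\le M\eta^{-1/3}\sqrt X$, and that $\be_\eta$ does not depend on $\tau$ or $\tau'$.

\textbf{Step 2: Two Fourier computations.} Let $\tau\le\tau'$. The map $v\mapsto\zeta_{\tau,\tau'}$ has Fourier multiplier
\[
m(\omega)=\frac1{1+i\omega\tau}-\frac1{1-i\omega\tau'}.
\]
Direct calculation gives
\[
|m|^2=\frac{\omega^2(\tau+\tau')^2}{(1+\omega^2\tau^2)(1+\omega^2\tau'^2)},\qquad\operatorname{Re}m=\frac{\tau'-\tau}{\tau'+\tau}|m|^2.
\]
By Plancherel's theorem, applied in each coordinate,
\begin{equation}\label{eq:real}
\int_I\ip{v,\zeta_{\tau,\tau'}}=\frac{\tau'-\tau}{\tau'+\tau}\,\|\zeta_{\tau,\tau'}\|_{L^2(\R)}^2.
\end{equation}
This identity also holds for $\tau=0$, with $u_0^-=v$.

Next put $\beta=\arctan(|\omega|\tau)$ and $\beta'=\arctan(|\omega|\tau')$, so that $|m|=\sin(\beta'+\beta)$. The multiplier of $v\mapsto\int_\tau^{\tau'}\zeta_{s,s}\,ds/s$ has modulus
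\[
\int_\tau^{\tau'}\frac{2|\omega|}{1+\omega^2s^2}\,ds=2(\beta'-\beta)\le\pi\sin(\beta'-\beta)\le\pi\sin(\beta'+\beta).
\]
Therefore
\begin{equation}\label{eq:imag}
\Big\|\int_\tau^{\tau'}\zeta_{s,s}\,\frac{ds}s\Big\|_{L^2(\R)}\le\pi\,\|\zeta_{\tau,\tau'}\|_{L^2(\R)}.
\end{equation}

\textbf{Step 3: Finding a scale with small slack.} For $\sigma\in[1,K]$, let $\tau=\tau_0e^{K-\sigma}$ and $\tau'=\tau_0e^{K+\sigma}$. Put
\[
Z=\|\zeta_{\tau,\tau'}\|_{L^2(\R)},\qquad F(\sigma)=\frac1X\int_\tau^{\tau'}\Gamma(s)\,\frac{ds}s.
\]
Then $F'(\sigma)=(\Gamma(\tau)+\Gamma(\tau'))/X\ge0$. We use \eqref{eq:master} in two ways.

First take both scales equal to $s$ and $\eta=\frac12$. The first term vanishes by \eqref{eq:real}. Integrating against $ds/s$ over $[\tau,\tau']$ and using \eqref{eq:imag}, we get
\[
XF(\sigma)\le C\sqrt X\,Z+CK\cR.
\]
Second, take the scales $\tau,\tau'$ and $\eta=K^{3/4}$. The factor in \eqref{eq:real} is $\tanh\sigma\ge\frac12$, so
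\[
\tfrac12Z^2\le K^{3/4}XF'(\sigma)+MK^{-1/4}\sqrt X\,Z+C\cR.
\]
Hence $Z^2\le C(K^{3/4}XF'+K^{-1/2}X+\cR)$. Since $\cR<K^{-2}X$, the two bounds combine to
\[
F^2\le C_0\big(K^{3/4}F'+K^{-1/2}\big)\qquad\text{on }[1,K].
\]
Suppose $F(K/2)^2\ge2C_0K^{-1/2}$. As $F$ is nondecreasing, we then have $F'/F^2\ge K^{-3/4}/(2C_0)$ on $[K/2,K]$. Integration gives $1/F(K/2)\ge K^{1/4}/(4C_0)$. So in every case $F(K/2)\le C_1K^{-1/4}$. The interval that defines $F(K/2)$ has measure $K$ for $ds/s$. It therefore contains a scale $\tau_*$ with
\begin{equation}\label{eq:good}
\Gamma(\tau_*)\le C_1K^{-5/4}X.
\end{equation}

\textbf{Step 4: From slack to curvature.} Let $u=u_{\tau_*}^+$ and $w=v-u=\zeta_{0,\tau_*}$. By \eqref{eq:vb} and \eqref{eq:cont}, $\Delta=\int_I(-\ip{g,v}-\Phi(hv)/h)$. So \eqref{eq:FB} with the upper sign implies
\[
\int_I\big(\ip{v+b,w}-\Phi(hv)/h\big)\le\cR.
\]
By \eqref{eq:real}, $\int_I\ip{v,w}\ge\int_I\|w\|^2$. Thus the quantity $Q$ of Lemma~\ref{lem:ref} satisfies $\int_IQ\le\cR$. Integrating that lemma and using \eqref{eq:good}, we obtain, for all $\alpha\in(0,1]$,
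\[
X\le C_2\Big(\frac{C_1K^{-5/4}}\alpha X+\alpha\int_I\delta+\cR\Big).
\]
Let $\alpha=2C_1C_2K^{-5/4}$. If $\alpha\le1$, the first term on the right equals $X/2$, and the claim follows. If $\alpha>1$, the claim follows from $\chi\le\delta$.
\end{proof}

We now remove the boundary term and sum over dyadic intervals.

\begin{lemma}[Total drift]\label{lem:total}
Suppose $L_H=1$. For every integer $J\ge1$ and every time $S\ge2^J$,
\[
\int_{2^J}^S\sqrt\chi\,dt\le CJ^{-1/8}\Big(1+\int_{2^{J-1}}^St\,\delta\,dt\Big)^{1/2}.
\]
\end{lemma}
\begin{proof}
Let $2\le T\le T'\le\min\{2T,S\}$. We claim that
\begin{equation}\label{eq:dyadic}
\int_T^{T'}\chi\le C(\log T)^{-5/4}\int_{T/2}^{T'}\delta+C\,\frac{\log^2T}{T^2}.
\end{equation}
Put $K=\frac1{15}\log T$. If $K<2$, the claim follows from $\chi\le\delta$. Otherwise apply Proposition~\ref{prop:multi} with $I=[a,T']$, $\tau_0=Te^{-3K}$ and $\tau_1=Te^{-K}$, and average over $a\in[T/2,T]$. For each $t$, the average of $\mathbf 1_{\{a\le t\}}e^{-(t-a)/\tau_1}$ is at most $2e^{-K}$. By Lemma~\ref{lem:basic}(i), $h\delta\le h^{-3}$. Considering $h\le Te^{-4K}$ and $h>Te^{-4K}$ separately, we find
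\[
h\delta/\tau_0\le e^{-K}\delta+e^{15K}T^{-4}=e^{-K}\delta+T^{-3}.
\]
Since $K^2e^{-K}\le CK^{-5/4}$, this proves \eqref{eq:dyadic}. By Cauchy--Schwarz,
\[
\int_T^{T'}\sqrt\chi\le C(\log T)^{-5/8}\Big(\int_{T/2}^{T'}t\,\delta\Big)^{1/2}+C\,\frac{\log T}{\sqrt T}.
\]
Sum this over $T=2^j\le S$ with $j\ge J$, taking $T'=\min\{2T,S\}$. Apply Cauchy--Schwarz to the sum, and use $\sum_{j\ge J}j^{-5/4}\le CJ^{-1/4}$.
\end{proof}

\section{Global convergence without level sets}\label{sec:global}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
Fix $N\ge1$ and $z$ with $f(z)\le f(\param_N)$. Descent is strict, so $R_z>0$. Replace $f$ by $f(R_z\,\cdot)/(L_HR_z^3)$. This divides the iterates by $R_z$ and divides $\hH_n,\rho_n,\lambda_n$ by $L_HR_z$. It preserves \eqref{eq:RON}, \eqref{eq:one} and the claim. We may therefore assume $L_H=R_z=1$. On $[0,t_N]$ define
\[
A(t)=\phi(t)-f(z)\ge0,\qquad V(t)=\tfrac12\|x(t)-z\|^2+tA(t).
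\]
We must show that $V(t_N)\le C$. For $t\le t'\le t_N$, \eqref{eq:cont} and Cauchy--Schwarz give
\begin{equation}\label{eq:crude}
\int_t^{t'}\delta\le2A(t),\qquad\|x(t')-x(t)\|^2\le2t'A(t),\qquad V(t')\le\|x(t)-z\|^2+3t'A(t).
\end{equation}

\textbf{Step 1: Bounded times.} We first show that $V(\min\{1,t_N\})\le C$. If $M>1$, then $A(0)\le1$ and $\|x(0)-z\|\le1$, so \eqref{eq:crude} suffices. If $M=1$, Lemma~\ref{lem:lyap} gives $V(t_n)\le2$ whenever $n\le N$ and $t_n\le1$. This settles the case $t_N\le1$. Otherwise choose $n$ with $t_n\le1<t_{n+1}$, so that $\|\param_n-z\|\le2$. If $t_n\ge\frac12$, then $A(t_n)\le4$. If $t_n<\frac12$, then $h_n>\frac12$, and convexity gives $A(t_n)\le2\|\nabla f(\param_n)\|\le2h_n^{-2}\le8$. In both cases \eqref{eq:crude} gives $V(1)\le C$.

From now on let $t_N>1$. By \eqref{eq:crude},
\begin{equation}\label{eq:early}
V(T)+\int_1^Tt\,\delta\le CT\qquad\text{for }1\le T\le t_N.
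\end{equation}

\textbf{Step 2: A differential inequality.} For $t\in(t_n,t_{n+1})$, let $y=z-\param_n$. Then
\[
\ip{v,x-z}=\ip{g+b,y}+r\|v\|^2\le-A(t)-\Phi(y)+\ip{b,y}+h\delta.
\]
Lemma~\ref{lem:absorb}, with $\eta=\tau=1$ and $r=0$, gives $\ip{b,y}\le\Phi(y)+M\sqrt\chi\,\|y\|+Ch\delta$. Also $\|y\|\le\sqrt{2V}+h\|v\|$. Therefore
\[
\dot V=\ip{v,x-z}+A+t\dot\phi\le-\tfrac12t\delta+M\sqrt{2V\chi}+C_3h\delta.
\]
If $h\le t/(4C_3)$, the last term is at most $t\delta/4$. Otherwise it is at most $C_3h^{-3}\le Ct^{-3}$. Thus, almost everywhere,
\begin{equation}\label{eq:Vdot}
\dot V\le-\tfrac14t\delta+M\sqrt{2V\chi}+Ct^{-3}.
\end{equation}

\textbf{Step 3: Large times.} Let $T=2^J$, with $J$ to be chosen in terms of $M$ only. If $t_N\le T$, then \eqref{eq:early} completes the proof. Otherwise put $\bar V=\max_{[T,t_N]}V$ and $W(S)=\int_T^St\delta$. Integrate \eqref{eq:Vdot} over $[T,S]$, and apply Lemma~\ref{lem:total} and \eqref{eq:early}. For all $S\in[T,t_N]$,
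\[
V(S)+\tfrac14W(S)\le C_4T+C_5J^{-1/8}\,\bar V^{1/2}\big(C_4T+W(S)\big)^{1/2},
\]
where $C_4$ and $C_5$ do not depend on $J$. Choose $J$ with $C_5J^{-1/8}\le\frac14$. The arithmetic--geometric mean inequality gives
\[
V(S)+\tfrac18W(S)\le2C_4T+\tfrac18\bar V.
\]
Taking $S$ where the maximum is attained shows that $\bar V\le3C_4T$. This proves the first claim. The second follows by taking for $z$ the projection of $\param_0$ onto $\{f\le f(\param_N)\}$.

Taking $S=t_N$ also bounds $W(t_N)$. Together with \eqref{eq:early} and Lemma~\ref{lem:total}, this gives
\begin{equation}\label{eq:final}
\max_{[1,t_N]}V+\int_1^{t_N}\big(t\delta+\sqrt\chi\big)\,dt\le C,
\end{equation}
which we record for later use.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:rate}}]
By Lemma~\ref{lem:c1} we may take $\rho_i=\eps_i$. Write $A_i=f(\param_i)-f(z)$ and $g_i=\nabla f(\param_i)$, and assume $A_n>0$. Convexity and Theorem~\ref{thm:main} give $A_i\le CR\|g_i\|$ for $i\le n$. By Lemma~\ref{lem:basic}, $\|g_{i+1}\|\le\frac32\|v_i\|\le\frac32\|g_i\|$.

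As in \cite{Mis}, call an index $i<n$ \textit{steady} if $\|g_{i+1}\|\ge\|g_i\|/6$. If at most $n/2$ indices are steady, then $\|g_n\|\le2^{-n}\|g_0\|$, and we are done. Otherwise, at least $n/4$ steady indices satisfy $\eps_i\le4\bar\eps_n$. For each of them $\|v_i\|\ge\|g_i\|/9$, so
\[
A_i-A_{i+1}\ge\frac{\|g_i\|^2}{162\,\big(4\bar\eps_n+\sqrt{L_H\|g_i\|}\big)}.
\]
Combining this with $\|g_i\|\ge A_i/(CR)$ gives
\[
\int_{A_{i+1}}^{A_i}\Big(\bar\eps_nR^2s^{-2}+\sqrt{L_HR^3}\,s^{-3/2}\Big)ds\ge\frac1C.
\]
Summing over these indices, we obtain $\bar\eps_nR^2/A_n+2\sqrt{L_HR^3/A_n}\ge n/(4C)$. One of the two terms is at least $n/(8C)$, which proves the bound.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:conv}}]
By Theorem~\ref{thm:main} the iterates are bounded, and hence so are the $\lambda_n$. Thus $h_n\not\to0$ and $t_n\to\infty$. The theorem now gives $f(\param_n)\to\min f$.

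Fix any minimizer $z$ and normalize as in the proof of the theorem. By \eqref{eq:Vdot} and \eqref{eq:final}, the positive part of $\dot V$ is integrable on $[1,\infty)$. Since $V\ge0$, it follows that $V(t)$ converges. Moreover,
\[
tA(t)\le\int_t^\infty s\,\delta(s)\,ds\to0.
\]
This is the stated rate, and it shows that $\|\param_n-z\|$ converges. The sequence $(\param_n)$ has a cluster point, which is a minimizer. For that choice of $z$, the limit of $\|\param_n-z\|$ is zero.
\end{proof}

\section{Drift under general overestimation}\label{sec:sharp}

When $c<1$, the overestimate can deflect each step into a direction in which $f$ is flat. We use this to turn path length into displacement.

\begin{proof}[\textbf{Proof of Proposition \ref{prop:sharp}}]
Let $\sigma=(1-c)/2$ and $h=1/((1-\sigma)\eps)$. Note that $\frac{1-\sigma}{1+\sigma}>c$. For a large integer $N_0$, put $N_j=4^jN_0$. Write points of $\R^{m+1}$ as $(\xi,y)$, let $\be$ be the last coordinate vector, and define
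\[
f_\mu(\xi,y)=\sum_{j=1}^m\frac{\xi(j)^2}{2hN_j}+\frac\mu2y^2,\qquad\param_0=(m^{-1/2},\dots,m^{-1/2},0).
\]

First let $\mu=0$. Define $\param_i=(\xi_i,y_i)$ by
\[
\xi_i(j)=m^{-1/2}(1+1/N_j)^{-i},\qquad y_{i+1}=y_i+\sigma\|\xi_{i+1}-\xi_i\|.
\]
Then $(\xi_{i+1}-\xi_i,0)=-h\nabla f_0(\param_{i+1})$. Let $u_i$ be the unit vector in this direction, and let
\[
\mathbf P_i=h\big(\I+\sigma(u_i\be^\top+\be u_i^\top)\big).
\]
We have $\param_{i+1}-\param_i=-\mathbf P_i\nabla f_0(\param_{i+1})$. Since $f_0$ is quadratic, this is equivalent to
\[
(\nabla^2f_0+\mathbf P_i^{-1})(\param_{i+1}-\param_i)=-\nabla f_0(\param_i).
\]
It is therefore a RON step with $\hB_i=\nabla^2f_0+\bE_i$, where $\bE_i=\mathbf P_i^{-1}-\lambda_i\I$. The eigenvalues of $\mathbf P_i^{-1}$ lie in $[\frac{1-\sigma}{1+\sigma}\eps,\eps]$, and $\lambda_i^2\le L_H/(hN_1)$. So $c\eps\I\preceq\bE_i\preceq\eps\I$ when $N_0$ is large.

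Between iterations $N_{j-1}$ and $N_j$, the $j$th coordinate falls from at least $\frac34m^{-1/2}$ to at most $\frac12m^{-1/2}$. Summing over $j$ gives $y_{N_m}\ge\sigma\sqrt m/4$.

Now take $f=f_\mu$ with $\mu=\eps/n$ and $n>N_m$. Run RON with $\hB_i=\nabla^2f+\bE_i$, using the same matrices $\bE_i$ for $i<N_m$ and $\bE_i=\eps\I$ afterwards. By continuity in $\mu$, we have $y_{N_m}\ge\sigma\sqrt m/5$ for all large $n$. Each later step multiplies $y$ by
\[
\frac{\eps+\lambda_i}{\mu+\eps+\lambda_i}\ge\Big(1+\frac1n\Big)^{-1}.
\]
Hence $y_n\ge\sigma\sqrt m/15$. The claims follow from $\|\param_n\|\ge y_n$ and $f(\param_n)\ge\mu y_n^2/2$. Finally, $\nabla f_\mu(\param_0)$ does not depend on $\mu$.
\end{proof}

\end{document}
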